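# Circulant TSP approximation schemes: A randomized scheme for metric costs and conditional hardness for three costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether circulant TSP can be approximated arbitrarily well in polynomial time, and find that the answer depends on the triangle inequality. Metric circulant TSP has a randomized polynomial-time approximation scheme; the best previous ratio was 4/3. General circulant TSP has no polynomial-time approximation scheme, even with three distinct edge costs, unless 3SAT with $\nu$ clauses can be solved in time $2^{O(\nu^{1/2+\eta})}$ for every $\eta>0$. In particular, it has none under the Satisfiability Hypothesis of Stearns and Hunt.

*Keywords:* Traveling Salesman Problem; Circulant; Approximation scheme; Hardness of approximation

## 1. Introduction and circulant TSP

The symmetric Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph with nonnegative edge costs. In *circulant TSP*, the vertex set is $\mathbb Z_n$ and the cost of an edge $\{u,v\}$ is determined by its **length** $\min\{(u-v)\bmod n,\,(v-u)\bmod n\}$. The input lists the costs $c_1,\dots,c_{\lfloor n/2\rfloor}$ of all lengths, so an efficient algorithm may take time polynomial in $n$. An instance is *metric* if its costs satisfy the triangle inequality.

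The complexity of circulant TSP is a long-standing question (see the survey [6]), and exact algorithms are known in special cases. Garfinkel [9] solved the case of prime $n$, and Gutekunst, Jin, and Williamson [14] solved the *two-stripe* case, in which only two lengths have finite cost. Beal, Bouabida, Gutekunst, and Rustad [3] solved the case where $n$ is the square of a prime, and also the *two-class* case, where the costs take only two values. Gutekunst [13] showed that enumerating the vertices of an associated polytope is not efficient for general $n$.

Approximation has advanced just as slowly. General instances have a 2-approximation [20,10], which matches the integrality gap of the subtour LP on these instances [15]. For metric instances, Gerace and Irving [11] obtained the ratio 4/3 in 1998. The metric problem is equivalent to finding a cheapest connected, spanning Eulerian multigraph in an arbitrary circulant instance, and Beal et al. [3] gave a 10/9-approximation for this when there are two stripes. To our knowledge, neither an approximation scheme nor an inapproximability result was known for either version.

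We prove one of each.

- In Sections 3 and 4, we show that circulant TSP has no polynomial-time approximation scheme (PTAS) unless 3SAT with $\nu$ clauses can be solved in time $2^{O(\nu^{1/2+\eta})}$ for every $\eta>0$. This holds already for *three-class* instances, whose costs take three values. By [3], three cannot be lowered to two.
- In Section 5, we give a randomized PTAS for metric circulant TSP, and hence for minimum-cost Eulerian tours with any number of stripes. This replaces both 4/3 and 10/9 by $1+\varepsilon$.

The first result rules out a PTAS under the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [19]: for no $\zeta>0$ can CNF-SAT on inputs of length $N$ be solved deterministically in time $O(2^{N^{1-\zeta}})$. SH is weaker than the recently refuted Exponential Time Hypothesis. The algorithms behind that refutation save only logarithmic factors in the exponent and leave SH standing [16,18]. Our reduction takes subexponential rather than polynomial time, so we do not claim hardness under $\mathrm P\ne\mathrm{NP}$ alone.

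Section 2 sets up the two objects that the reduction connects.

## 2. Preliminaries: alternating trails and constraint systems

We write $[k]=\{1,\dots,k\}$, and $\equiv_n$ for congruence modulo $n$.

Let $n=gm$ with $g,m\ge3$, and let $a,Y$ be integers with $a\equiv_g1$ and $a\equiv_m-Y$. Every vertex has a unique expression $ja+gy$ with $0\le j<g$ and $y\in\mathbb Z_m$. We denote it by $(j,y)$ and place it in *column* $j$ and *row* $y$, with rows increasing upward.

An edge $\{(j,y),(j,y+1)\}$ is **vertical**, and any other edge within a column is a **chord**. An edge $\{v,v+a\}$ is a **rung**. Rungs join $(j,y)$ to $(j+1,y)$ for $j<g-1$, and they join $(g-1,y)$ to $(0,y-Y)$. We call chords and rungs **paid** edges.

**Definition 2.1.** A **hole** of a Hamiltonian path is a vertical edge that the path does not use. An **alternating trail** is a walk without repeated edges that starts and ends with a hole and alternates between holes and paid edges of the path.

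**Example 2.2.** Consider a single column with $m=12$ and the path
$$0,11,10,9,8,7,3,2,1,6,5,4.$$
Its chords are $\{7,3\}$ and $\{1,6\}$, and its holes are $\{0,1\}$, $\{3,4\}$ and $\{6,7\}$. Its ends are joined by the alternating trail $0,1,6,7,3,4$. Some hole must lie between rows 1 and 6, since otherwise the chord $\{1,6\}$ would close a cycle. Here the trail supplies that hole by returning to rows it has already jumped over. Our reduction will force many such returns.

Alternating trails are familiar from local search [17]. The first step of the next lemma, cutting the tour at a single rung, comes from [14].

**Lemma 2.3.** *Suppose a tour uses only vertical and paid edges, and fewer than $2g-2$ rungs. Then some translate of it consists of the rung $\{(g-1,Y),(0,0)\}$ and a Hamiltonian path with no rung between columns $g-1$ and $0$. This path has one more hole than it has paid edges, and it has an alternating trail from $(0,0)$ to $(g-1,Y)$.*

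**Proof.** An even number of tour edges leave each column. Hence the numbers of rungs across the $g$ boundaries between cyclically consecutive columns all have the same parity. At most one boundary is uncrossed, so even parity would require $2g-2$ rungs. The parity is therefore odd, and some boundary is crossed exactly once. Translate that rung to $\{-a,0\}$ and delete it.

Each interior vertex of the resulting path meets equally many holes and paid edges, and each end meets one extra hole. This gives the count. At every vertex, pair the paid edges with distinct holes. Following the pairing from the unpaired hole at $(0,0)$ gives a trail, which can stop only at the unpaired hole at $(g-1,Y)$. □

A **constraint system** consists of a multigraph of variables, an alphabet $\Sigma=\{0,\dots,2^b-1\}$ of *$b$-bit labels* with $b\ge2$, and a relation in $\Sigma\times\Sigma$ (a *constraint*) for each edge. It is **$\delta$-unsatisfiable** if every labeling of the variables violates at least a $\delta$ fraction of the constraints. We use Dinur's short PCP theorem, which builds on [4], and her preprocessing lemma.

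**Proposition 2.4** *(Dinur [7]). There are constants $\delta_0,\beta_0>0$ and $\Delta$ for which the following conversions take polynomial time and preserve satisfiability.*

*(a) A 3SAT formula with $\nu$ clauses becomes a system with $\nu(\log\nu)^{O(1)}$ constraints over a fixed alphabet. An unsatisfiable formula becomes a $\delta_0$-unsatisfiable system.*

*(b) A system with $\mu$ constraints becomes a connected system of maximum degree at most $\Delta$, with $O(\mu)$ constraints and the same alphabet. A $\delta$-unsatisfiable system becomes $\beta_0\delta$-unsatisfiable.*

We may take the output of (b) to be loopless, because a loop can be replaced by an edge to a new variable whose label is ignored.

We need systems with fewer constraints and longer labels. The next lemma obtains them by routing in a de Bruijn graph. This is a known technique (see [8], and [1] for closely related reductions), and we include a proof for the parameters we need.

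**Lemma 2.5.** *For every integer $r\ge1$ there is a $\delta>0$ with the following property. A 3SAT formula with $\nu$ clauses can be converted into a connected, loopless system of maximum degree at most $\Delta$, with $\mu$ constraints and $b$-bit labels, where*
$$\mu+b\le \nu^{(r+1)/(2r+1)}(\log\nu)^{O(1)}.$$
*The system is satisfiable if the formula is, and $\delta$-unsatisfiable otherwise. The conversion takes time polynomial in $\nu$ and $2^b$.*

**Proof.** Implied constants may depend on $r$. Apply both parts of Proposition 2.4, let $N$ be the resulting number of constraints, and put $s=\lceil N^{1/(2r+1)}\rceil$. We give every variable $x$ a word $w(x)\in[s]^r$, and give a constraint on $(x,x')$ the concatenated word $w(x)w(x')$. The *load* of $\omega\in[s]^{r+1}$ is the number of constraints whose word contains $\omega$ as a consecutive subword.

We first make every load $O(N/s^{r+1})$. Split the constraints into $2\Delta$ matchings. For each matching, each of the $r$ starting positions, and each $\omega$, let $J$ count the constraints of that matching having $\omega$ in that position. If the words $w(x)$ are independent and uniform, then $J$ is a sum of independent indicators, and $\mathbb E[2^J]\le\exp(N/s^{r+1})$. Conditioned on some of the words, the expectation of $\sum 2^J$ is an explicit sum of products. We can thus fix the words one at a time without increasing it. At the end, every $J$ satisfies
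$$J\le\log_2(2\Delta rs^{r+1})+2N/s^{r+1}=O(N/s^{r+1}).$$

Now form a new system with variable set $[s]^r$. A label for $w$ encodes values for the variables of all old constraints whose words contain $w$. Each such word contains one of the at most $2s$ one-letter extensions of $w$, so $b=O(N/s^r)$ bits suffice. For each $\omega\in[s]^{r+1}$, put a constraint between its prefix and its suffix of length $r$. For every old constraint whose word contains $\omega$, it requires the two labels to agree on that constraint's variables and to satisfy it.

A satisfying assignment of the old system gives one of the new system. Conversely, given new labels, read the value of $x$ from the label of $w(x)$. An old constraint holds whenever the $r$ new constraints along its word hold. If the formula is unsatisfiable, then $\Omega(N)$ old constraints fail, and the load bound shows that $\Omega(s^{r+1})$ new ones fail. Finally, apply Proposition 2.4(b) again. □

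## 3. The three-class TSP

**Theorem 3.1.** *For every $\eta>0$ there is an $\varepsilon>0$ such that a polynomial-time $(1+\varepsilon)$-approximation for three-class circulant TSP would solve 3SAT with $\nu$ clauses in time $2^{O(\nu^{1/2+\eta})}$. A randomized approximation would give a randomized algorithm with this running time.*

*Under SH, three-class circulant TSP therefore has no deterministic PTAS. Indeed, under SH, for every $0\le\kappa<1$ there is an $\varepsilon>0$ for which no deterministic algorithm achieves ratio $1+\varepsilon$ in time $n^{O((\log n)^\kappa)}$.*

The theorem follows from a deterministic reduction.

**Proposition 3.2.** *Fix $0<\delta\le1$ and let $L=2\lceil1000\Delta/\delta\rceil$. Let $\Phi$ be a connected, loopless system of maximum degree at most $\Delta$, with $\mu\ge L$ constraints and $b$-bit labels. Put*
$$k=2\mu L+1,\qquad K=3k-1,\qquad \lambda=k/L.$$
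*In time $2^{O((\mu+b)\log(\mu+b))}$ one can write down a circulant instance with costs in $\{0,1,4K\}$ such that:*

*(a) if $\Phi$ is satisfiable, some tour costs $3K$;*

*(b) if $\Phi$ is $\delta$-unsatisfiable, every tour costs more than $3K+\lambda$.*

**Proof (of Theorem 3.1).** Choose $r$ with $(r+1)/(2r+1)<1/2+\eta$ and apply Lemma 2.5. If $\mu<L$, try all $2^{O(b)}$ labelings. Otherwise Proposition 3.2 gives an instance with $\log n=O(\nu^{1/2+\eta})$. For $\varepsilon=1/(9L)$ we have $(1+\varepsilon)3K<3K+\lambda$, so a $(1+\varepsilon)$-approximation decides the formula. For the last statement, choose $\eta$ with $(1/2+\eta)(1+\kappa)<1$. □

Before giving the construction, we describe its idea. The total rise of the alternating trail is prescribed modulo $m$. We use this to force a cheap tour to contain about one chord of each of $K$ types. Of these types, $k$ are short, and each short chord must jump over a hole, as in Example 2.2. The trail must therefore return about $k$ times to almost the same row as before. The rows encode labels, so each return checks that labels chosen at different times agree. The difficulty is that a tour may use the chords in any order.

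**The intended order.** Order the variables of $\Phi$, and write each constraint as $\varphi=(x,x')$ with $x$ before $x'$. Create a *node* $(x,\varphi,c)$ for every variable $x$, constraint $\varphi$ on $x$, and *copy* $c\in[L]$. Add one dummy node, for a total of $k$ nodes. We list the nodes twice.

- The *first pass* begins with the dummy. Then, for each $x$ in order, and for $c=1,\dots,L$ in turn, it lists the group of all nodes $(x,\cdot,c)$. We name the nodes $1,\dots,k$ in this order.
- The *second pass* lists, for each $\varphi=(x,x')$, and for $c=1,\dots,L$ in turn, the pair $(x,\varphi,c),(x',\varphi,c)$. It ends with the dummy. Call this order $\pi_1,\dots,\pi_k$, so that $\pi_k=1$.

The $2k-1$ steps of the closed walk
$$1,2,\dots,k,\pi_1,\dots,\pi_k$$
form the arc set $E$ of a loopless directed multigraph $\Pi$ of maximum degree four. Let $e_v$ be the arc that leaves the first occurrence of $v$. Thus $e_v=(v,v+1)$ for $v<k$, and $e_k=(k,\pi_1)$.

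Every arc carries a relation on labels. Arcs within a first-pass group carry equality, and the arc within a second-pass pair carries the corresponding constraint. These are the *inner* arcs. All other arcs are *free* and allow every pair of labels. A free arc not meeting node 1 goes from some copy $c$ to copy $c+1$ modulo $L$.

**Lemma 3.3.** *The graph $\Pi$ has the following properties.*

*(a) It has at most $2\lambda+1$ arc-disjoint directed cycles.*

*(b) Every $U\subseteq\{2,\dots,k\}$ contains an independent set $I$ with $|I|\ge|U|/10$ such that $\Pi-I$ has at most $L$ components, ignoring directions.*

*(c) Suppose $\Phi$ is $\delta$-unsatisfiable, and each arc assigns to its two ends a pair of labels from its relation. Then at least $\delta\mu L/\Delta$ nodes other than 1 are* inconsistent*, meaning that they receive two different labels.*

**Proof.** (a) Inner arcs stay in their copy and increase the node number. A directed cycle avoiding node 1 thus uses a positive multiple of $L$ free arcs. Node 1 has only one outgoing arc.

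(b) At least half of $U$ lies in copies of one parity. Let $I$ be an independent set containing at least a fifth of this part. The $L/2$ copies of the other parity avoid $I$, and each is connected by its inner arcs because $\Phi$ is connected. Every node of a second-pass pair has a free arc to or from a copy of the opposite parity, except $\pi_{k-1}$, which is adjacent to node 1. Hence $\Pi-I$ has at most $L/2+1\le L$ components.

(c) Fix a copy. If all nodes of a variable are consistent, the equality arcs give them a common label, which we assign to the variable. Label the other variables arbitrarily. Each of the at least $\delta\mu$ violated constraints involves one of these other variables, so there are at least $\delta\mu/\Delta$ of them. Now sum over the copies. □

**Multipliers.** We must also prevent errors at different nodes from canceling. Let $\mathcal P$ be the set of the first $2b$ primes, and let $q=\max\mathcal P=b^{O(1)}$. Two distinct labels are incongruent modulo at least half of these primes, since their difference has fewer than $b$ prime factors.

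A *marking* $\theta$ gives each arc $e$ a tail mark $\theta_e^-$ and a head mark $\theta_e^+$ in $\{0,\dots,q-1\}$. Define linear maps $\partial,\partial_\theta:\mathbb Q^E\to\mathbb Q^k$ by
$$(\partial z)_v=\sum_{e\text{ into }v}z_e-\sum_{e\text{ out of }v}z_e,\qquad (\partial_\theta z)_v=\sum_{e\text{ into }v}\theta_e^+z_e-\sum_{e\text{ out of }v}\theta_e^-z_e.$$
A *regluing* $\Gamma$ is a directed multigraph on at most $2k$ vertices, obtained by giving new endpoints to a subset of the arcs in $E$. Loops are allowed. Let $Z(\Gamma)\subseteq\mathbb Q^E$ be its space of circulations, extended by zero on the unused arcs. The maps $\partial$ and $\partial_\theta$ always refer to the endpoints in $\Pi$.

**Lemma 3.4.** *Let $P=(3kq)^{4L}$. In time $2^{O(k\log(kq))}$ one can find $\gamma\in[P]^k$ such that, for every marking $\theta$ and regluing $\Gamma$,*
$$\gamma\perp\partial_\theta Z(\Gamma)\quad\Longrightarrow\quad\dim\partial_\theta Z(\Gamma)<\lambda.$$

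**Proof.** Up to naming vertices, there are at most $q^{4k}(4k^2+1)^{2k}<(3kq)^{4k}$ pairs $(\theta,\Gamma)$. Orthogonality to a fixed subspace of dimension $\rho$ determines $\rho$ coordinates of $\gamma$ from the others. For $\rho\ge\lambda$, a uniform $\gamma$ is therefore orthogonal to that subspace with probability at most $P^{-\lambda}=(3kq)^{-4k}$. By the union bound a suitable $\gamma$ exists, and exhaustive search finds it. □

**The instance.** There are $K$ *types*: a short type for each node and a long type for each arc. Let $R=100KPq+1$. We call the first powers $1,R,R^2,\dots$ *weights* and name them, in increasing order,
$$1,\quad (T_\tau)_{\tau\text{ a type}},\quad A_1,B_1,A_2,B_2,\dots,A_k,B_k,\quad (C_p)_{p\in\mathcal P},\quad D_k,D_{k-1},\dots,D_1.$$
Let $m=RD_1$ be the next power. For a node $v$ and a label $\alpha$, put
$$X(v,\alpha)=D_v+\gamma_v\sum_{p\in\mathcal P}(\alpha\bmod p)\,C_p.$$

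We define integers called *jumps*. The short type $v$ has the single jump
$$h_v=T_v+B_v.$$
The long type $e=(u,v)$ has one jump for each pair $(\alpha,\beta)$ in its relation:
$$h_{e,\alpha,\beta}=T_e+X(v,\beta)-X(u,\alpha)+\begin{cases}-B_u,& e=e_u\text{ with }u<k,\\ A_v-B_k,& e=e_k,\\ A_v-A_u,&\text{otherwise.}\end{cases}$$
Finally, put
$$g=2K,\qquad n=gm,\qquad Y=(g+K)+\sum_\tau T_\tau+A_1.$$
Since $R\equiv_g1$, the Chinese remainder theorem gives an $a$ with $a\equiv_g1$ and $a\equiv_m-Y$. We use the coordinates of Section 2.

Vertical edges cost 0. Rungs cost 1, as do the chords $\{(j,y),(j,y+h)\}$ for all jumps $h$. All other edges cost $4K$. These costs are circulant, because the three kinds of cheap edges are those with differences $\pm g$, $\pm a$ and $\pm gh$. There are $O(k+b)$ weights and $R=(kb)^{O(1)}$, so the instance can be written down in the time claimed.

The base $R$ is large enough to prevent carries. Call an integer *tame* if it is an integer combination of the weights whose coefficients, or *digits*, have absolute value at most $R/10$. In such a combination, the terms below a power $R^i$ sum to less than $R^i/9$ in absolute value. This gives two facts.

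- **(D1)** A tame integer has absolute value less than $m/9$. Tame integers that are congruent modulo $m$ have the same digits.
- **(D2)** A nonzero tame integer has the sign of its leading nonzero digit, and its absolute value exceeds half the weight of that digit.

Any signed sum of at most $4K$ jumps, plus an integer of absolute value at most $10K$, is tame. By (D1), no jump is congruent to $0$ or $\pm1$. Moreover, a traversal of a cost-1 chord determines its jump $h$, its type, and whether it goes *forward* (adding $h$ to the row) or *backward*.

**Proof (of Proposition 3.2(a)).** Give each node $v$ the label $\alpha_v$ of its variable in a satisfying assignment, and label the dummy arbitrarily. For each arc, choose the jump given by the labels of its ends.

We lay out a trail in column 0. It starts in row 0 and alternates between upward holes and forward chords. Its holes are named, in order,
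$$s_1,t_1,s_2,t_2,\dots,s_k,t_k,f_{\pi_1},\dots,f_{\pi_k}.$$
The chord between $s_v$ and $t_v$ has jump $h_v$. The remaining chords have the chosen long jumps, in the order of the walk defining $\Pi$.

Apart from the digits of weights $1$ and $T_\tau$, the holes $s_v,f_v,t_v$ lie at $X(v,\alpha_v)-X(1,\alpha_1)$ plus $0,A_v,B_v$ respectively. By (D1) and (D2), the holes are vertex-disjoint, and their upward cyclic order is
$$s_k,f_k,t_k,\ s_{k-1},f_{k-1},t_{k-1},\ \dots,\ s_1,f_1,t_1.$$
The trail ends in row $K+1+\sum_\tau T_\tau+A_1=Y-(g-1)$.

Deleting the holes cuts the column into $3k$ vertical paths. Name each path after the hole just above it. Starting from row 0, repeatedly descend the current vertical path and leave along the chord at its bottom. This leads to the top of another path, according to the rules
$$s_v\to s_{v+2}\ \ (v\le k-2),\qquad s_k\to s_2,\qquad s_{k-1}\to f_{\pi_1},\qquad f_v\to t_v,\qquad t_{\pi_j}\to f_{\pi_{j+1}}\ \ (j<k).$$
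Since $k$ is odd, the paths are visited in the order
$$s_1,s_3,\dots,s_k,\ s_2,s_4,\dots,s_{k-1},\ f_{\pi_1},t_{\pi_1},\dots,f_{\pi_k},t_{\pi_k}.$$
We obtain a Hamiltonian path of column 0 that uses $K$ chords and ends in row $Y-(g-1)$.

Enter each remaining column by a rung and descend all the way around it, finishing one row above the point of entry. This reaches $(g-1,Y)$, and a last rung closes the tour. The cost is $K+g=3K$. □

## 4. Decoding a cheap tour

We now prove Proposition 3.2(b). Throughout this section, fix a tour of cost at most $3K+\lambda$. We will use that $L\le\lambda\le3\mu$.

Since $3K+\lambda<4K-2=2g-2$, Lemma 2.3 applies. It gives a Hamiltonian path with at most $g-1+K+\lambda$ paid edges and at most $g+K+\lambda$ holes, together with an alternating trail $W$.

Lift the rows along $W$ to integers, starting at 0 and adding $\pm1$ for a hole, $\pm h$ for a chord, and 0 for a rung. The *height* $\operatorname{ht}(f)$ of a hole $f$ on $W$ is the lifted row of its lower end. The *rise* of the segment of $W$ from a hole $f$ to a later hole $f'$ is $\operatorname{ht}(f')-\operatorname{ht}(f)$. The rise of a paid edge is the rise between the two holes flanking it. All heights and rises are tame.

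The final lifted row is congruent to $Y$ modulo $m$, so it has the same digits as $Y$. Consequently:

1. $W$ has exactly $g+K$ more upward holes than downward holes.
2. For each type, $W$ has exactly one more forward chord than backward chords.

By the first fact, at most $\lambda/2$ holes of $W$ are downward, and at most $\lambda$ holes lie off $W$. By the second, every type occurs on $W$ an odd number of times. Since $W$ has at least $g-1$ rungs, it has at most $K+\lambda$ chords. The types occurring more than once thus account for at most $3\lambda/2$ chords.

Call a paid edge of $W$ **bad** if it is flanked by a downward hole, or if it is a chord whose type is repeated on $W$. Otherwise call it **good**. There are at most $3\lambda$ bad edges. A good chord is forward and is the only chord of its type on $W$; we call that type good as well. All but at most $3\lambda$ types are good.

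A **gap** is a pair $(f,f')$ of holes in the same column, on $W$ or not, such that $f'$ is the next hole above $f$ in cyclic order. Its *width* is the upward distance between their lower ends.

For a good short type $i$, let $s_i$ and $t_i$ be the holes just before and just after its chord on $W$. The chord joins the top of $s_i$ to the bottom of $t_i$, and
$$\operatorname{ht}(t_i)-\operatorname{ht}(s_i)=h_i+1.$$
One of the $h_i$ vertical edges between these holes must itself be a hole, or the Hamiltonian path would contain a cycle. So the gap beginning at $s_i$ and the gap ending at $t_i$ are distinct, and both have width at most $h_i$. We say that these two gaps *belong* to $i$.

Suppose that a gap $(f,f')$ belongs to $i$ and has both holes on $W$. Its width is congruent to $\operatorname{ht}(f')-\operatorname{ht}(f)$ modulo $m$, and both numbers are less than $m/9$ in absolute value. As $h_i<2B_i$, (D2) gives
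$$\operatorname{ht}(f')-\operatorname{ht}(f)\text{ equals the width, and its digits above }B_i\text{ vanish.}\tag{1}$$

A gap belongs to two different types exactly when it has the form $(s_i,t_j)$. We call such a gap **shared**. Shared gaps would let a single return of the trail serve several short chords. The main step is to show that they are rare.

**Lemma 4.1.** *There are at most $18\lambda$ shared gaps.*

**Proof.** Regard the shared gaps as edges of a multigraph on the good short types. It has maximum degree two, so it has a matching $\mathcal M$ containing at least a third of its edges. We show that $|\mathcal M|\le6\lambda$.

Consider $\{i,j\}\in\mathcal M$, where chord $i$ precedes chord $j$ on $W$. Its *outer segment* runs from $s_i$ to $t_j$, and its *inner segment* runs from $t_i$ to $s_j$. The outer rise exceeds the inner rise by $h_i+h_j+2$. Let $\omega\le\min(h_i,h_j)$ be the width of the shared gap. By (1), the outer rise is $\omega$ if the gap is $(s_i,t_j)$, and the inner rise is $-\omega$ if the gap is $(s_j,t_i)$. In either case,
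$$\text{the outer rise is positive, the inner rise is negative, and all their }D\text{-digits vanish.}\tag{2}$$

We claim that the pairs of $\mathcal M$ do not cross along $W$. Put $u=\min(i,j)$, and take the segment above whose rise is $\pm\omega$. For each type $\tau$, let $z_\tau$ be its number of forward chords minus its number of backward chords in this segment. For $v>u$, the digits of weights $A_v$, $B_v$ and $D_v$ vanish by (1). They say the following.

- The $B_v$-digit gives $z_v=z_{e_v}$.
- The $A_v$-digit says that the arcs entering and leaving the second occurrence of $v$ have equal counts.
- The $D_v$-digit then gives $z_{e_{v-1}}=z_{e_v}$.

Hence $z_{u+1}=z_{u+2}=\dots=z_k$. If another pair of $\mathcal M$ has a larger minimum, then either both of its chords lie between chords $i$ and $j$, or neither does. This proves the claim: two outer segments are nested or have no paid edge in common.

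The *children* of a pair are the maximal pairs nested inside it. Its *private edges* are the paid edges of its inner segment that lie in no child's outer segment. Different pairs have disjoint sets of private edges. The rises of the private edges sum to the inner rise minus the children's outer rises. By (2), this sum is negative and its $D$-digits vanish.

At most $3\lambda$ pairs have a bad private edge. Consider any other pair. Good rungs and good short chords have positive rise, so some private edge is a long chord. The private long chords are forward and have distinct types. Since the $D$-digits vanish, these types form a nonempty arc set of $\Pi$ with equal in-degree and out-degree at every node. This set contains a directed cycle.

Good types occur only once on $W$, so the cycles obtained from different pairs are arc-disjoint. Lemma 3.3(a) now gives $|\mathcal M|\le3\lambda+2\lambda+1\le6\lambda$. □

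The **address** of a hole on $W$ is the vector of $C$-digits and $D$-digits of its height. The trail built in Section 3 has exactly $k$ addresses. We next show that $W$ cannot have many more.

**Lemma 4.2.** *The holes of $W$ have at most $k+27\lambda$ distinct addresses.*

**Proof.** By Lemma 4.1, at least $2(k-3\lambda)-18\lambda$ gaps belong to good short types. At most $2\lambda$ gaps involve a hole off $W$. This leaves at least $2k-26\lambda$ gaps to which (1) applies.

Make these gaps the edges of a graph on the holes of $W$. Each hole begins at most one gap and ends at most one, and height increases along each gap. The edges thus form disjoint paths within the columns. For each of the $g-1$ boundaries between columns $0,\dots,g-1$, choose one rung of $W$ across it and join the two holes flanking that rung. The graph remains a forest.

Adjacent holes in this forest have the same address. For gaps this is (1), and for rungs it holds because their rise is $-1$, $0$ or $1$. The number of addresses is therefore at most the number of components, which is at most
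$$(g+K+\lambda)-(2k-26\lambda)-(g-1)=k+27\lambda.\qquad\square$$

**Proof (of Proposition 3.2(b)).** Suppose that $\Phi$ is $\delta$-unsatisfiable. For each arc $e$, choose a chord of type $e$ on $W$, and a pair $(\alpha_e,\beta_e)$ in the relation of $e$ that yields its jump. By Lemma 3.3(c), at least $\delta\mu L/\Delta$ nodes other than 1 are inconsistent. By averaging, there is a $p\in\mathcal P$ such that at least half of them receive two labels that are incongruent modulo $p$. Let $U$ be the set of these nodes, and take $I\subseteq U$ as in Lemma 3.3(b). Then
$$|I|\ge\frac{\delta\mu L}{20\Delta}\ge100\mu.\tag{3}$$
Define a marking by $\theta_e^-=\alpha_e\bmod p$ and $\theta_e^+=\beta_e\bmod p$. We bound the dimension of
$$Z^*=\{z\in\mathbb Q^E:\partial z=0,\ \partial_\theta z=0\}$$
from both sides.

For the lower bound, form a regluing $\Gamma$ whose vertices are the addresses; Lemma 4.2 shows that there are at most $2k$. Each good long type becomes an arc from the address of the hole before its chord to the address of the hole after it. Then
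$$\dim Z(\Gamma)\ge(2k-1-3\lambda)-(k+27\lambda)+1=k-30\lambda.$$
Along an arc $e$ of $\Gamma$, the address changes by the $C$-digits and $D$-digits of $h_{e,\alpha_e,\beta_e}$. For $z\in Z(\Gamma)$, these changes, weighted by $z_e$, sum to zero. The $D$-digits of this identity say that $\partial z=0$, and the $C_p$-digit says that $\gamma\cdot\partial_\theta z=0$. By Lemma 3.4, $\partial_\theta$ has rank less than $\lambda$ on $Z(\Gamma)$. Therefore
$$\dim Z^*\ge k-31\lambda.\tag{4}$$

For the upper bound, consider the $k+|I|$ equations $(\partial z)_v=0$ for all $v$ and $(\partial_\theta z)_v=0$ for $v\in I$. A linear dependence among them is a choice of coefficients $x_v$ and $y_v$, with $y_v=0$ outside $I$, such that
$$x_u+y_u\theta_e^-=x_v+y_v\theta_e^+\qquad\text{for every arc }e=(u,v).$$
So $x$ is constant on each component of $\Pi-I$. Each $v\in I$ meets two arcs that have different marks at $v$, and their other ends lie outside $I$. These two arcs determine $x_v$ and $y_v$ from the constants. The dependences thus form a space of dimension at most $L$, and
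$$\dim Z^*\le(2k-1)-(k+|I|-L)<k-|I|+L.\tag{5}$$

Combining (4) and (5) gives $|I|<31\lambda+L\le32\lambda\le96\mu$, contradicting (3). Hence no tour costs at most $3K+\lambda$. □

## 5. Metric instances and Eulerian tours

Adding $4K$ to every cost in Proposition 3.2 makes the instance metric without changing its optimal tours. Under SH, then, metric circulant TSP has no deterministic polynomial-time exact algorithm. This shift destroys the approximation gap, however, and we now show that metric instances have an approximation scheme.

**Theorem 5.1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time $(1+\varepsilon)$-approximation for metric circulant TSP. The same holds for finding a minimum-cost connected, spanning Eulerian multigraph in any circulant instance whose finite-cost edges form a connected graph.*

The second statement follows from the first by passing to shortest-path distances, which are again circulant. For the first, we contract the cosets of a subgroup and obtain a metric of bounded dimension. The *doubling constant* of a metric is the least $\Lambda$ such that every ball can be covered by $\Lambda$ balls of half its radius.

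**Proposition 5.2** *(Bartal, Gottlieb, and Krauthgamer [2]). For fixed $\Lambda$ and $\varepsilon>0$, TSP has a randomized polynomial-time $(1+\varepsilon)$-approximation on metrics of doubling constant at most $\Lambda$.*

Fix a metric circulant instance with optimal cost $\mathrm{OPT}$. Write $\|x\|$ for the cost of the edge $\{0,x\}$, with $\|0\|=0$. We use the greedy construction of Bach, Luby, and Goldwasser (see [12]).

Starting from $H_0=\{0\}$, let $a_j$ be a cheapest element outside $H_{j-1}$, and let $H_j$ be the subgroup generated by $H_{j-1}$ and $a_j$. Stop at $H_\ell=\mathbb Z_n$. Put
$$w_j=\|a_j\|,\qquad g_j=n/|H_j|,\qquad d_j=\max_{x\in H_j}\|x\|.$$
Joining $g_{j-1}/g_j$ translates of a Hamiltonian path of $H_{j-1}$ by steps $+a_j$ gives a Hamiltonian path of $H_j$. Its cost $M_j$ satisfies
$$g_jM_j=\sum_{t=1}^{j}(g_{t-1}-g_t)w_t.$$
This is also the cost of the first $n-g_j$ edges chosen by Kruskal's algorithm. In particular, $M=M_\ell$ is the cost of a minimum spanning tree, and $g_jM_j\le M\le\mathrm{OPT}$.

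Let $i$ be the largest index with
$$g_id_i\le\varepsilon M.\tag{6}$$
Such an index exists because $d_0=0$. Let $Q=\mathbb Z_n/H_i$, where the distance between two cosets is the cost of a cheapest edge between them. By translation invariance, this distance is attained from every vertex of either coset, and so it satisfies the triangle inequality. The elements of cost zero form a subgroup $H_j$ with $d_j=0$, so they lie in $H_i$ and distinct cosets have positive distance.

Let $\mathrm{OPT}(Q)$ be the cost of an optimal tour of $Q$. A tour of two points uses their edge twice, and a tour of one point costs zero.

Condition (6) will make it cheap to treat each coset as a point. Every larger subgroup in the chain has diameter comparable to the cost of its Hamiltonian path, which makes it essentially one-dimensional. A related phenomenon for vertex-transitive graphs of large diameter is studied in [5].

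**Lemma 5.3.** *The doubling constant of $Q$ is at most $8/\varepsilon+1$.*

**Proof.** Fix a radius $\rho>0$. The ball of radius $\rho$ about 0 in $Q$ is the image of $B=\{x:\|x\|\le\rho\}$. Let $j$ be the largest index with $w_j\le\rho$, or 0 if there is none. Then $B\subseteq H_j$. If $j\le i$, the image is a single point. Otherwise the choice of $i$ gives
$$d_j>\varepsilon M/g_j\ge\varepsilon M_j.$$

Cut the Hamiltonian path of $H_j$ into at most $2M_j/\rho+1$ pieces, each of diameter at most $\rho/2$. The subgroup $H_j$ is connected by edges of cost at most $\rho$. So for every integer $t$ with $0\le t\le d_j/(4\rho)$, there is an $x_t\in H_j$ with
$$4t\rho\le\|x_t\|<(4t+1)\rho.$$
There are at least $\max\{1,d_j/(4\rho)\}$ balls $x_t+B$. They lie in $H_j$ and are more than $\rho$ apart, so each piece meets at most one of them. One of these balls is thus covered by at most $8M_j/d_j+1\le8/\varepsilon+1$ pieces. Each piece lies in a ball of radius $\rho/2$. Translating this cover and projecting it to $Q$ covers any ball of radius $\rho$. □

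**Lemma 5.4.** $\mathrm{OPT}\ge\mathrm{OPT}(Q)+g_iM_i-g_id_i$.

**Proof.** This is immediate if $i=0$ or $i=\ell$, so suppose otherwise. An optimal tour projects to a connected multigraph on $Q$ with even degrees. Choose a spanning tree $F_1$ of this multigraph. The remaining edges have the same odd-degree vertices as $F_1$. Deleting cycles and loops from them leaves a forest $F_2$ with those odd-degree vertices. Then $F_1\cup F_2$ is connected, spanning and Eulerian, so the corresponding tour edges cost at least $\mathrm{OPT}(Q)$.

We have selected between 1 and $2g_i-2$ tour edges. The others form a forest on $\mathbb Z_n$ with at least $n-2g_i$ edges. The first $n-2g_i$ edges chosen by Kruskal's algorithm form a cheapest forest of that size. Each of its next $g_i$ edges costs at most $w_i\le d_i$. Our forest therefore costs at least $g_iM_i-g_id_i$. □

**Proof (of Theorem 5.1).** Compute $H_i$ and $Q$. By Lemma 5.3 and Proposition 5.2, we can find a tour of $Q$ of cost at most $(1+\varepsilon)\mathrm{OPT}(Q)$.

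Start at vertex 0 and visit the cosets in the order of this tour. Traverse each coset by the translate of the Hamiltonian path of $H_i$ that starts at the current vertex. Then take a cheapest edge into the next coset. The last such edge lands in $H_i$, and redirecting it to 0 adds at most $d_i$ to its cost. The result is a Hamiltonian cycle of cost at most
$$(1+\varepsilon)\mathrm{OPT}(Q)+g_iM_i+d_i\ \le\ \mathrm{OPT}+\varepsilon\,\mathrm{OPT}(Q)+2g_id_i\ \le\ (1+3\varepsilon)\mathrm{OPT}.$$
The first inequality uses Lemma 5.4. The second uses (6), $M\le\mathrm{OPT}$ and $\mathrm{OPT}(Q)\le\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. □
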